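# A Short Proof of the Upper Bound for the Cognitive Interference Channel with Partially Cooperating Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the upper bound of Kazemi and Hashemgeloogerdi on the capacity region of the finite-alphabet memoryless cognitive interference channel with partially cooperating destinations (CIC-PC). The bound has six inequalities and two auxiliary random variables. Using a one-time pad, we show that its most complicated inequality and one of its auxiliary variables can be deleted without changing the region. Three of the remaining inequalities are cut-set bounds, and the other two need only the chain rule and one telescoping sum. This gives a short proof of the full bound. We also give complete proofs of the same authors' capacity results for degraded channels and for more capable semideterministic channels.

## I. Introduction

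The cognitive interference channel [1] models two interfering links in which one transmitter knows both messages. In the version with partially cooperating destinations [2], the receiver of the cognitive link also serves as a relay for the other receiver. Kazemi and Hashemgeloogerdi [3] gave an upper bound for the general discrete memoryless CIC-PC and determined the capacity region of two classes of this channel.

Our subject is their general bound, [3, Theorem 1]. Its original proof extracts two auxiliary variables $V$ and $T$ from a code. It then derives six inequalities by separate chains of estimates, with three applications of the Csiszár–Körner sum identity [4].

We show that $T$ need not come from the code. Once the five inequalities without $T$ hold, a one-time pad produces auxiliary variables that satisfy all six. This removes the longest part of the original argument, including two of the three uses of the sum identity. We then obtain the five inequalities from one common list of entropy estimates. This also avoids a step of the original proof that can fail when the relay is active (Remark 1), and it gives a sharper sum-rate bound (Remark 2).

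The closest earlier bound is that of Liang and Kramer for relay broadcast channels [5, Theorem 4], which also has two auxiliary variables and the same type of Markov condition. Our variable $V$ is the one used in [3]. The telescoping sum is the form of the Csiszár–Körner identity described by Kramer [6], and such sums were used for cooperating decoders in [7]. Modular randomization of auxiliary variables was used to compare broadcast channel bounds by Nair [8], who credits an earlier joint paper. To our knowledge, the redundancy proved here has not been noted before. The arguments for the capacity results are standard and are included for completeness. In particular, the degraded converse follows [9] and [10].

Section II fixes the model. Section III contains the entire proof of the upper bound. Section IV treats the two capacity results, and the Appendix gives the coding argument that they require.

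## II. Notations and Definitions

### A. Notations

All random variables take finitely many values, and logarithms are to base 2. We write $Y_1^i=(Y_{1,1},\dots,Y_{1,i})$ and $Y_{2,i}^n=(Y_{2,i},\dots,Y_{2,n})$. The source inputs are $X_1,X_2$, and the relay input is $X_r$. We abbreviate

$$
S=(X_2,X_r),\quad \mathbf X=(X_1,X_2,X_r),\quad \mathbf Y=(Y_1,Y_2),\quad \mathbf W=(W_1,W_2).
$$

### B. Definitions

**Definition 1.** A discrete memoryless CIC-PC is specified by a transition law $p(y_1,y_2|\mathbf x)$ on finite alphabets. We fix a factorization $p(y_1|\mathbf x)\,p(y_2|\mathbf x,y_1)$ of this law. In every single-letter distribution below, the law of $\mathbf Y$ given $\mathbf X$ is the channel law.

**Definition 2.** A code of length $n$ and rates $R_1,R_2\ge0$ carries independent messages $W_k$, uniform on sets of size $\lceil 2^{nR_k}\rceil$, $k=1,2$. The sequence $X_1^n$ is a function of $\mathbf W$, the sequence $X_2^n$ is a function of $W_2$, and $X_{r,i}$ is a function of $Y_1^{i-1}$. Destination $k$ estimates $W_k$ from $Y_k^n$.

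**Definition 3.** A rate pair is achievable if there are codes of these rates for which the probability that either estimate is wrong tends to zero as $n\to\infty$. The capacity region is the closure of the set of such pairs.

Rate constraints are printed with strict inequalities in [3]. As usual, we include the boundary. This is necessary: on a channel with constant outputs, $(0,0)$ is achievable and the right side of (1a) below is zero.

## III. The Upper Bound for the CIC-PC

**Theorem 1** ([3, Theorem 1]). *Every pair in the capacity region of a discrete memoryless CIC-PC satisfies*

$$
\begin{align}
R_1&\le I(X_1;Y_1|X_2,X_r) \tag{1a}\\
R_2&\le I(V,X_2,X_r;Y_2) \tag{1b}\\
R_2&\le I(X_1,X_2,X_r;Y_2) \tag{1c}\\
R_1+R_2&\le I(V,X_2,X_r;Y_2)+I(X_1;Y_1|V,X_2,X_r) \tag{1d}\\
R_1+R_2&\le I(T,X_1,X_2;Y_1|X_r)+I(V;Y_2|T,X_r)-I(V;Y_1|T,X_r) \tag{1e}\\
R_1+R_2&\le I(X_1,X_2;Y_1,Y_2|X_r) \tag{1f}
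\end{align}
$$

*for some distribution of $(V,T,\mathbf X,\mathbf Y)$ with the Markov chain*

$$
(V,T)\to(\mathbf X,Y_1)\to Y_2. \tag{2}
$$

*Proof.* **Step 1: Removing (1e).** Suppose that the other five inequalities hold for some $V\to(\mathbf X,Y_1)\to Y_2$. Identify the alphabet of $\mathbf X$ with a cyclic group. Let $K$ be uniform on this group and independent of $(V,\mathbf X,\mathbf Y)$, and put

$$
V'=(V,K),\qquad T=(Y_1,\ \mathbf X+K).
$$

By the independence of $K$, the five inequalities are unchanged when $V'$ replaces $V$, and $(V',T)$ satisfies (2). The variable $\mathbf X+K$ is independent of $(\mathbf X,\mathbf Y)$, whereas $(V',T)$ determines $(\mathbf X,Y_1)$. The three terms of (1e) are therefore

$$
H(Y_1|X_r),\qquad H(Y_2|Y_1,X_r)-H(Y_2|Y_1,\mathbf X),\qquad 0.
$$

Their total is $H(\mathbf Y|X_r)-H(Y_2|Y_1,\mathbf X)$. This is at least $H(\mathbf Y|X_r)-H(\mathbf Y|\mathbf X)$, the right side of (1f), so (1e) holds. Thus deleting (1e) and $T$ does not change the union of the regions.

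**Step 2: The cut-set bounds.** Let $(R_1,R_2)$ be achievable. A code induces the law

$$
p(\mathbf w)\prod_{i=1}^n p(y_{1,i}|\mathbf x_i)\,p(y_{2,i}|\mathbf x_i,y_{1,i}), \tag{3}
$$

where $\mathbf x_i$ is a function of $(\mathbf w,y_1^{i-1})$. Fano's inequality and the independence of the messages give, with $\delta_n\to0$,

$$
\begin{aligned}
n(R_1-\delta_n)&\le I(W_1;Y_1^n|W_2),\\
n(R_2-\delta_n)&\le I(W_2;Y_2^n)\le I(\mathbf W;Y_2^n),\\
n(R_1+R_2-\delta_n)&\le I(\mathbf W;\mathbf Y^n).
\end{aligned}\tag{4}
$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and set $(\mathbf X,\mathbf Y)=(\mathbf X_Q,\mathbf Y_Q)$. For each $Z\in\{Y_1,Y_2,\mathbf Y\}$, the chain rule and (3) give

$$
H(Z^n|\mathbf W)\ge\sum_{i=1}^n H(Z_i|\mathbf W,\mathbf Y^{i-1})=nH(Z|\mathbf X). \tag{5}
$$

Since $W_2$ determines $X_{2,i}$ and $Y_1^{i-1}$ determines $X_{r,i}$, the chain rule also gives

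$$
H(Y_1^n|W_2)\le nH(Y_1|S),\quad H(Y_2^n)\le nH(Y_2),\quad H(\mathbf Y^n)\le nH(\mathbf Y|X_r). \tag{6}
$$

Subtracting (5) from (6) and using (4) yields (1a), (1c) and (1f), each up to $\delta_n$.

**Step 3: The bounds involving $V$.** Put $V_i=(W_2,Y_1^{i-1},Y_{2,i+1}^n)$ and $V=(Q,V_Q)$, so that $V$ determines $S$. In (3), the symbol $y_{2,i}$ occurs only in the factor $p(y_{2,i}|\mathbf x_i,y_{1,i})$. Hence $V\to(\mathbf X,Y_1)\to Y_2$. Moreover,

$$
H(Y_2^n|W_2)=\sum_{i=1}^n H(Y_{2,i}|W_2,Y_{2,i+1}^n)\ge nH(Y_2|V).
$$

Together with (4) and (6), this gives (1b) up to $\delta_n$.

Next let $h_i=H(Y_1^i,Y_{2,i+1}^n|W_2)$ for $0\le i\le n$. By the chain rule, $h_i-h_{i-1}=H(Y_{1,i}|V_i)-H(Y_{2,i}|V_i)$. Summing over $i$, we obtain

$$
H(Y_1^n|W_2)-H(Y_2^n|W_2)=n\,[H(Y_1|V)-H(Y_2|V)]. \tag{7}
$$

Adding the first two lines of (4) now gives

$$
\begin{align}
n(R_1+R_2-2\delta_n)&\le H(Y_2^n)+\big[H(Y_1^n|W_2)-H(Y_2^n|W_2)\big]-H(Y_1^n|\mathbf W) \tag{8}\\
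&\le n\,[I(V;Y_2)+H(Y_1|V)-H(Y_1|\mathbf X)], \tag{9}
\end{align}
$$

where (9) applies (6), (7) and (5) to the three terms of (8). Since $H(Y_1|\mathbf X)\ge H(Y_1|V,\mathbf X)$ and $V$ determines $S$, this gives (1d) up to $2\delta_n$.

**Step 4: The limit.** It remains to check that the vector of the five right sides ranges over a compact set. For a law $q$ of $(\mathbf X,Y_1)$, let

$$
F(q)=\big(q,\ H(Y_2|S),\ I(X_1;Y_1|S)\big),
$$

evaluated under $q(\mathbf x,y_1)p(y_2|\mathbf x,y_1)$. The five right sides are continuous functions of the average $\sum_v p(v)F(p_{\mathbf X Y_1|V=v})$. The possible averages are exactly the points of the convex hull of the range of $F$ whose first entry has the form $p(\mathbf x)p(y_1|\mathbf x)$. That hull is compact, because $F$ is continuous on a finite-dimensional simplex, and the condition on the first entry is closed.

We may therefore let $n\to\infty$ along a convergent subsequence. The same compactness shows that the union of the regions is closed, so it contains the capacity region. ∎

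The following remarks are not needed for the proof.

**Remark 1.** Equation (27) of [3] replaces $H(Y_{1,i}|W_1,V_i,\mathbf X_i)$ by $H(Y_{1,i}|V_i,\mathbf X_i)$. These can differ, because $V_i$ contains future outputs affected by the relay. For example, let $Y_1$ be a fair bit independent of the inputs, and let $Y_2=X_1\oplus X_r$. Take $n=2$, a one-bit message $W_1$, and $X_{1,1}=0$, $X_{1,2}=W_1$, $X_{r,2}=Y_{1,1}$. At $i=1$ the two entropies are $0$ and $1$. Estimate (5) avoids this problem, since it conditions only on the messages and the past.

**Remark 2.** Inequality (9) allows $I(V;Y_1|\mathbf X)$ to be subtracted from the right side of (1d). To pass to the limit, use $H(Y_1|S)$ as the last entry of $F$. Similar penalty terms occur in the relay channel bounds of [11].

The improvement can be strict. Let $X_2$ and $X_r$ have one-letter alphabets, let $X_1\to Y_1$ be a binary symmetric channel of capacity $1/2$, and obtain $Y_2$ by erasing $Y_1$ with probability $1/2$. A uniform input, $V=Y_1$ and Step 1 place $(1/4,1/4)$ in the region of Theorem 1. However, (2) forces $I(V;Y_1)=2I(V;Y_2)$, so (1b) and the sharpened (1d) give $R_1+2R_2\le1/2$.

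**Remark 3.** The particular variable $T=(Q,Y_1^{Q-1},Y_{2,Q+1}^n)$ of [3], which is a function of $V$, can also be used if desired. Identity (7) with $W_2$ omitted, together with $H(Y_1^n)\le nH(Y_1|X_r)$, gives

$$
H(Y_2^n)\le n\,[H(Y_1|X_r)+H(Y_2|T)-H(Y_1|T)].
$$

Using this for the first term of (8) bounds $R_1+R_2-2\delta_n$ by $I(X_1,X_2;Y_1|X_r)+I(V;Y_2|T)-I(V;Y_1|T)$. As $T$ determines $X_r$, this is at most the right side of (1e).

## IV. Capacity Results for the CIC-PC

Both results of this section use the following form of the lower bound [3, Theorem 2]. Its proof is in the Appendix.

**Theorem 2.** *For any discrete memoryless CIC-PC and any distribution $p(v,\mathbf x)p(\mathbf y|\mathbf x)$, the capacity region contains every nonnegative pair satisfying* (1a), (1b), (1d) *and*

$$
R_1+R_2\le I(X_1,X_2;Y_1|X_r). \tag{10}
$$

For such distributions, the chain rule gives

$$
I(X_1,X_2;Y_1|X_r)=I(V,X_2;Y_1|X_r)+I(X_1;Y_1|V,S). \tag{11}
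$$

### A. Degraded CIC-PC

**Definition 4.** The channel is degraded if its law factors as $p(y_1|\mathbf x)\,p(y_2|y_1,x_r)$.

**Theorem 3** ([3, Theorem 3]). *The capacity region of a degraded discrete memoryless CIC-PC is the closure of the set of nonnegative pairs that satisfy*

$$
\begin{align}
R_1&\le I(X_1;Y_1|U,S) \tag{12a}\\
R_2&\le M:=\min\{I(U,V,S;Y_2),\ I(U,V,X_2;Y_1|X_r)\} \tag{12b}\\
R_1+R_2&\le M+I(X_1;Y_1|U,V,S) \tag{12c}
\end{align}
$$

*for some $p(u,v,\mathbf x)p(\mathbf y|\mathbf x)$.*

*Proof.* For achievability, apply Theorem 2 and (11) with $(U,V)$ in place of $V$. The chain $U\to\mathbf X\to Y_1$ shows that (12a) implies (1a).

For the converse, keep the notation of Step 2. Take $V$ constant and $U=(Q,W_2,\mathbf Y^{Q-1})$. Then $U$ determines $S$, and $U\to\mathbf X\to\mathbf Y$. The chain rule gives $H(\mathbf Y^n|W_2)=nH(\mathbf Y|U)$ and $H(Y_2^n|W_2)\ge nH(Y_2|U)$. Hence, by (4)–(6),

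$$
\begin{aligned}
R_1-\delta_n&\le \tfrac1n I(W_1;\mathbf Y^n|W_2)\le H(\mathbf Y|U)-H(\mathbf Y|\mathbf X),\\
R_2-\delta_n&\le \tfrac1n I(W_2;\mathbf Y^n)\le H(\mathbf Y|X_r)-H(\mathbf Y|U),\\
R_2-\delta_n&\le \tfrac1n I(W_2;Y_2^n)\le I(U;Y_2).
\end{aligned}
$$

Degradedness gives $H(\mathbf Y|A)=H(Y_1|A)+H(Y_2|Y_1,X_r)$ for each $A\in\{X_r,U,\mathbf X\}$. We may thus replace $\mathbf Y$ by $Y_1$ in both differences. This proves (12a) and (12b) up to $\delta_n$. For constant $V$, (12c) is their sum. ∎

### B. Semideterministic CIC-PC

**Definition 5.** The channel is more capable if $I(V,X_2;Y_1|X_r)\ge I(V,S;Y_2)$ for every $p(v,\mathbf x)p(\mathbf y|\mathbf x)$.

**Definition 6.** The channel is semideterministic if $Y_1$ is a function of $\mathbf X$.

**Theorem 4** ([3, Theorem 4]). *The capacity region of a more capable semideterministic discrete memoryless CIC-PC is the set of nonnegative pairs that satisfy*

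$$
\begin{aligned}
R_1&\le H(Y_1|S),\\
R_2&\le I(V,S;Y_2),\\
R_1+R_2&\le I(V,S;Y_2)+H(Y_1|V,S)
\end{aligned}\tag{13}
$$

*for some $p(v,\mathbf x)p(\mathbf y|\mathbf x)$.*

*Proof.* Since $\mathbf X$ determines $Y_1$, the inequalities (13) are exactly (1a), (1b) and (1d), and (2) implies $V\to\mathbf X\to\mathbf Y$. Theorem 1 therefore gives the converse. By (11) and Definition 5, (1d) implies (10), so Theorem 2 gives achievability. ∎

**Remark 4.** In [3], Definition 5 has a strict inequality, which fails for constant inputs. Even the nonstrict condition is restrictive. Take $V$ constant and $\mathbf X$ uniform on two triples with different relay symbols. The left side is then zero, so both triples induce the same law of $Y_2$. If the relay alphabet has at least two symbols, it follows that $p(y_2|\mathbf x)$ does not depend on $\mathbf x$, and hence $R_2=0$. Theorems 1–3 do not use this condition.

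## V. Conclusions

For finite alphabets, the upper bound of [3] is unchanged when the variable $T$ and inequality (1e) are removed. What remains follows from cut-set estimates, the chain rule and one telescoping sum. These estimates, together with one decode-and-forward scheme, also recover both capacity results of [3].

## Appendix

We prove Theorem 2 by decode-and-forward relaying [12], with rate splitting, superposition coding and backward decoding (see [13]).

We use the joint typicality lemma [13, Sec. 2.5] in the following form. Fix $p(a,c,z)$, and suppose that, given $(A^n,Z^n)$, the sequence $C^n$ has law $\prod_i p(c_i|A_i)$. Then $(A^n,C^n,Z^n)$ is jointly typical with probability at most $2^{-n(I(C;Z|A)-\eta)}$, where $\eta\to0$ with the typicality parameter.

*Rate splitting.* Put $R''=\min\{R_1,I(X_1;Y_1|V,S)\}$ and $R'=R_1-R''$. The hypotheses and the chain $V\to\mathbf X\to Y_1$ give

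$$
\begin{aligned}
R''&\le I(X_1;Y_1|V,S),\\
R'+R''&\le I(V,X_1;Y_1|S),\\
R_2+R'+R''&\le I(X_2,V,X_1;Y_1|X_r),\\
R_2+R'&\le I(V,S;Y_2).
\end{aligned}\tag{14}
$$

Multiply all rates by $1-\epsilon$. Every inequality in (14) with a positive left side is then strict.

*Codebooks.* Use $B$ blocks of length $n$, each with an independent codebook. The indices $j,k$ take $\lceil2^{nR_2}\rceil$ values, $l$ takes $\lceil2^{nR'}\rceil$ values, and $m$ takes $\lceil2^{nR''}\rceil$ values. Generate the four layers

$$
x_r^n(j),\qquad x_2^n(j,k),\qquad v^n(j,k,l),\qquad x_1^n(j,k,l,m)
$$

letter by letter from $p(x_r)$, $p(x_2|x_r)$, $p(v|s)$ and $p(x_1|v,s)$, respectively. The codewords of each layer are conditionally independent given the preceding layers.

*Encoding.* Let $W_2=(k_1,\dots,k_{B-1})$ and $W_1=(l_b,m_b)_{b=1}^B$, and fix $k_0=\hat k_0=k_B=1$. In block $b$, source 2 sends $x_2^n(k_{b-1},k_b)$ and source 1 sends $x_1^n(k_{b-1},k_b,l_b,m_b)$. The relay sends $x_r^n(\hat k_{b-1})$, where $\hat k_{b-1}$ is its estimate from the preceding block.

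*Decoding.* After block $b$, destination 1 sets $j=\hat k_{b-1}$ and seeks the unique $(k,l,m)$ for which all four layers are jointly typical with its output. Destination 2 works backward from block $B$. Having found $k_b$, it seeks the unique $j$ such that, for some $l$, the first three layers indexed by $(j,k_b,l)$ are jointly typical with its output in block $b$. This $j$ is its estimate of $k_{b-1}$.

*Error analysis.* Consider the system in which every index carried over from a neighboring block is replaced by its true value. If no decoding step fails there, the actual system behaves identically. It therefore suffices to bound the errors of this modified system.

In each block, the true codewords are jointly typical with the outputs with probability tending to one. At destination 1, classify a false triple $(k,l,m)$ by whether its first wrong index is $m$, $l$ or $k$. At destination 2, a false candidate is a pair $(j,l)$ with $j\ne k_{b-1}$. These four classes correspond, in order, to the four lines of (14).

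If a line has left side $L$ and right side $J$, its class has $O(2^{nL})$ members and is empty when $L=0$. By the lemma, each member passes the test with probability at most $2^{-n(J-\eta)}$. For fixed $B$ and small $\eta$, the union bound shows that the average error probability tends to zero, so good deterministic codes exist. Their rates are $R_1$ and $R_2(B-1)/B$. Letting $B\to\infty$ and $\epsilon\to0$ completes the proof. ∎
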